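# Knockoff Inference with a Learned Generator: Double Robustness through Privacy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X knockoffs control the false discovery rate (FDR) when the covariate distribution is known. When it is learned, the existing general guarantee requires the generator's error per observation to be $o(n^{-1/2})$, which a sample of size $n$ cannot deliver. We show that a small amount of privacy noise removes this requirement for knockoff statistics obtained from convex regularized fits. For an arbitrary covariate law, generator and response, we prove a finite-sample FDR bound governed by the *product* of the generator error and the regression error. We then show that the usual product-rate condition can itself be relaxed. For lists of at least $r$ discoveries, with the generator error measured in a spectral norm, the product need only be small compared with $\sqrt{r/n}$, up to logarithms. A lower bound shows that neither rate can be improved by more than a logarithmic factor.

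## 1 Introduction

Given a response $Y$ and covariates $X=(X_1,\dots,X_p)$, variable selection seeks the features outside the null set $\mathcal H_0=\{j: Y\perp X_j\mid X_{-j}\}$. The reliability of a selected set $\widehat S$ is commonly measured by
$$\mathrm{FDR}=\mathbb E\,\frac{|\widehat S\cap\mathcal H_0|}{1\vee|\widehat S|}.$$
Model-X knockoffs (Candès et al., 2018) control this quantity in finite samples with no model for $Y\mid X$, provided that the law of $X$ is known.

In applications the knockoff generator is learned from data. Let $\delta_X$ be its Hellinger-type error on a single observation. Barber, Candès and Samworth (2020) gave an FDR bound for all knockoff statistics, which is informative when, roughly, $\delta_X\sqrt{n\log p}\to0$. They also showed that a condition of this kind is unavoidable for arbitrary statistics. Even in a parametric model, it calls for a reference sample much larger than the study itself.

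Later work exploits more structure. Huang and Janson (2020) obtain exact control in certain parametric families by conditioning. Fan, Gao and Lv (2023) couple approximate knockoffs with exact ones and allow in-sample estimation. Up to logarithms, they need coupling error $o(n^{-1/2})$ for general responses and $o(1/s)$ in $s$-sparse linear models. Fan et al. (2025) justify moment matching for two-moment statistics. The last two theories are asymptotic and require weak dependence among the null statistics.

For a single hypothesis, it suffices that the product of the covariate and regression errors be $o(n^{-1/2})$ (Shah and Peters, 2020; Niu et al., 2024). This property is called rate double robustness. Reyero-Lobo, Thirion and Neuvial (2026) conjecture that a similar effect validates their semi-knockoffs with estimated samplers. The difficulty for the knockoff filter is that each null sign must be nearly fair *given all the other statistics*, which marginal limit theorems do not establish.

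Our starting point is the private knockoff filter of Cai, Fan and Gao (2025). They suggest that privacy noise should preserve FDR control when it dominates the errors in the statistics. In this paper we identify what the noise has to hide, and find that it is far smaller than the generator error. For convex regularized statistics with noise of order $n^{-1/2}$, the following accuracies suffice, up to logarithmic factors.

| Response | Sufficient accuracy |
|---|---|
| Arbitrary (Barber et al., 2020) | $\delta_X\ll n^{-1/2}$ |
| Fitted with error $\delta_Y$ | $\delta_X\delta_Y\ll n^{-1/2}$ |
| Additive, with bounded total norm | $\delta_X\ll n^{-1/4}$ |
| $s$-sparse logistic | $\delta_X\ll s^{-1/2}$ |
| Arbitrary, lists of size at least $r$ | $\delta_*\ll\sqrt{r/n}$ |

All our results also require $\delta_X\to0$ at a logarithmic rate. The quantity $\delta_*$ is a spectral version of $\delta_X$. It is as small as the error of a single conditional when the generator's errors are local. In that case the last row gives model-free FDR control from a reference sample smaller than the study.

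The proof treats the identity of the original within a null pair as a secret. Swapping the entire pair of columns is equivalent in law to swapping it in a fraction at most $\delta_X$ of the rows. We show that this smaller change barely moves the whole vector of statistics, so Gaussian noise conceals it. Hiding a distributional secret by coupling and noise is the idea of the Wasserstein mechanism (Song, Wang and Chaudhuri, 2017). We combine it with the leave-one-out argument of Barber et al. (2020). Ramdas (2026) also perturbs knockoff statistics, for stability under exact sign symmetry.

Section 2 gives the background, and Section 3 turns sensitivity bounds into FDR bounds. Section 4 contains the main theorem. Section 5 treats high-dimensional models, power and optimality, and Section 6 concludes. Proofs are in the Supplement.

### 1.1 Notation

We assume $n\ge3$ and put $L=\log(np)$ and $\lambda_0=8\sqrt{L/n}$. The constants $C,c>0$ are universal unless stated otherwise and may change between lines. The norm $\|\cdot\|$ is Euclidean. For $g\in\mathbb R^n$ and scalars or vectors $z_1,\dots,z_n$, write
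$$\langle g,z\rangle=\frac1n\sum_i g_iz_i,\qquad \|z\|_n^2=\frac1n\sum_i\|z_i\|^2 .$$
For $\tau\in(0,\infty]$, let $[z]_\tau$ be the projection of $z$ onto the centered ball of radius $\tau$. It is the gradient of the Huber function $H(z)=\int_0^{\|z\|}(u\wedge\tau)\,du$.

## 2 Preliminaries

### 2.1 The Gaussian Mechanism

Let $Z\sim N(0,I_p)$ and $\|w-w'\|\le\mu\nu$. Then $w+\nu Z$ and $w'+\nu Z$ are indistinguishable in the sense of $\mu$-Gaussian differential privacy (Dong, Roth and Su, 2022). Under the first law, their log-likelihood ratio is $N(\mu_0^2/2,\mu_0^2)$ for some $\mu_0\le\mu$. Hence, for $F:\mathbb R^p\to[0,1]$ and $x>0$,
$$\mathbb EF(w+\nu Z)\le e^{\mu x+\mu^2/2}\,\mathbb EF(w'+\nu Z)+e^{-x^2/2}.\tag{1}$$

### 2.2 Approximate Knockoffs

A generator is any rule that draws $\widehat X$ from $X$ with $\widehat X\perp Y\mid X$. It may be trained on independent or held-out rows, on which we condition. It need not be exact for any distribution.

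Put $A=(X,\widehat X)$ and let $D=(A_i,Y_i)_{i\le n}$ consist of i.i.d. rows. The map $\mathrm{swap}_j$ exchanges $X_j$ and $\widehat X_j$, and $\mathrm{flip}_j$ changes the sign of coordinate $j$. A knockoff statistic is a map $W$ into $\mathbb R^p$ with $W(\mathrm{swap}_jD)=\mathrm{flip}_jW(D)$ for all $j$.

Let $\mathsf P$ and $\mathsf P^j$ be the laws of $A$ and $\mathrm{swap}_jA$. Define
$$\eta_j=\frac{d(\mathsf P-\mathsf P^j)}{d(\mathsf P+\mathsf P^j)}\in[-1,1],\qquad \delta_X^2=\max_{j\in\mathcal H_0}\mathbb E\,\eta_j(A)^2,$$
taking a version of $\eta_j$ that is odd under $\mathrm{swap}_j$. Exact knockoffs have $\delta_X=0$. In general, $\mathbb E\eta_j^2$ is at most the squared Hellinger distance $\mathrm{Hel}^2(\mathsf P,\mathsf P^j)=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf P^j})^2$.

Suppose that the generator is pairwise exchangeable for working conditionals $Q_j$ of $X_j\mid X_{-j}$, as in Barber et al. (2020), and let $P_j$ be the true conditionals. The triangle inequality then gives $\delta_X^2\le4\max_j\mathbb E\,\mathrm{Hel}^2(P_j,Q_j)$.

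## 3 Knockoff Inference with Noise Injection

We study the usual knockoff filter with noisy statistics and an optional minimum list size. The choice $r=1$ imposes no restriction.

> **Algorithm 1.** *Input:* data $D$, statistic $W$, level $q\in(0,1)$, noise scale $\nu>0$, list size $r\ge1$.
>
> 1. Set $\widetilde W=W(D)+\nu Z$, with $Z\sim N(0,I_p)$ independent of everything else.
> 2. Let $T$ be the smallest $t\in\{|\widetilde W_j|\}_{j\le p}$ such that $1+\#\{j:\widetilde W_j\le-t\}\le q\,\#\{j:\widetilde W_j\ge t\}$. Set $T=\infty$ if there is none.
> 3. Output $\widehat S=\{j:\widetilde W_j\ge T\}$ if this set has at least $r$ elements, and $\widehat S=\emptyset$ otherwise.

**Theorem 1.** *For each $j\in\mathcal H_0$, let $D^j$ be a dataset coupled with $D$ and distributed as $\mathrm{swap}_jD$. For $\mu\ge0$, let*
$$\mathcal B=\{j\in\mathcal H_0:\|W(D^j)-W(D)\|>\mu\nu\}.$$
*Then for every $x>0$,*
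$$\mathbb E\,\frac{|\widehat S\cap(\mathcal H_0\setminus\mathcal B)|}{1\vee|\widehat S|}\le q\big(e^{\mu x+\mu^2/2}+pe^{-x^2/2}\big).$$

For an exact generator we may take $D^j=D$, $\mu=0$ and $x\to\infty$, which recovers $\mathrm{FDR}\le q$. Otherwise we use the following coupling, which enters only the analysis.

**Lemma 1.** *Fix $j\in\mathcal H_0$ and let $\eta_i^+=\eta_j(A_i)\vee0$. Given $D$, draw independent $\xi_i\sim\mathrm{Bernoulli}\{2\eta_i^+/(1+\eta_i^+)\}$, and apply $\mathrm{swap}_j$ to the rows with $\xi_i=1$. The resulting dataset $D^j$ is distributed as $\mathrm{swap}_jD$, and $\mathbb P(\xi_i=1)\le\delta_X$.*

## 4 Sensitivity Analysis of Convex Knockoff Statistics

Low sensitivity to individual rows does not give robustness. Let the $X_j$ be independent signs with mean $C\sqrt{L/n}$, and let $Y$ and the $\widehat X_j$ be independent fair signs. The statistic $W_j=n^{-1}\sum_i(X_{ij}-\widehat X_{ij})$ has row sensitivity $4/n$. Yet with $\nu\le n^{-1/2}$ and $p\ge r\vee q^{-1}$, the filter selects every feature with high probability. The statistics below avoid this failure because a null pair acts on them only through regression residuals.

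### 4.1 Statistics Based on Regularized Fits

Let $\ell(y,t)\ge0$ be convex in $t$, with derivative $\ell'$ bounded by one and 1-Lipschitz in $t$. The logistic and Huber losses qualify.

Let $\Phi(A)$ be a finite-dimensional feature vector on which $\mathrm{swap}_j$ acts by changing the signs of a set $I_j$ of coordinates. Denote this sign change by $U_j$. Assume $\|\Phi_{I_j}\|\le1$, and put $k=\max_j|I_j|$. Let $\mathcal G$ be a collection of coordinate sets that contains every $I_j$ and covers all coordinates. We minimize
$$\frac1n\sum_i\ell\{Y_i,w_0+w^T\Phi(A_i)\}+\mathcal P(w_0,w),\qquad \mathcal P=\lambda_0|w_0|+\Psi(w)+\gamma\sum_{G\in\mathcal G}H(w_G).\tag{2}$$
Here $\gamma\in(0,1]$, and $\Psi$ is any finite nonnegative convex penalty invariant under each $U_j$. The last term is a ridge penalty near zero. Taking $\tau<\infty$ limits its bias on large coefficients.

The statistic $W$ may be any 1-Lipschitz function of the concatenated vector $([w_G]_\tau)_{G\in\mathcal G}$ such that replacing $w$ by $U_jw$ applies $\mathrm{flip}_j$ to $W$. Lemma 3 in the Supplement shows that all minimizers of (2) give the same $W$, so $W$ is a knockoff statistic.

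**Example 1 (Lasso and sparse additive models).** Take maps $\phi_j$ into the unit ball of $\mathbb R^k$. Use the features
$$u_j=\tfrac12\{\phi_j(X_j)+\phi_j(\widehat X_j)\},\qquad d_j=\tfrac12\{\phi_j(X_j)-\phi_j(\widehat X_j)\},$$
and let their coefficients $\alpha_j$ and $\theta_j$ form the groups. The coefficients of $\phi_j(X_j)$ and $\phi_j(\widehat X_j)$ are $b_j=(\alpha_j+\theta_j)/2$ and $\hat b_j=(\alpha_j-\theta_j)/2$. For any $\lambda\ge0$, set
$$\Psi=\lambda\sum_j(\|b_j\|+\|\hat b_j\|),\qquad W_j=\tfrac12\big\|[\alpha_j]_\tau+[\theta_j]_\tau\big\|-\tfrac12\big\|[\alpha_j]_\tau-[\theta_j]_\tau\big\|.$$
When $k=1$, this is $W_j=[\,|b_j|-|\hat b_j|\,]_\tau$. With $\tau=\infty$ it is the elastic-net coefficient difference.

**Example 2 (Interactions).** Add the products $u_ju_l,u_jd_l,d_ju_l,d_jd_l$ for chosen pairs $\{j,l\}$, and rescale so that $\|\Phi_{I_j}\|\le1$. Let $\alpha_j$ collect the coefficients of the terms containing $u_j$, and $\theta_j$ those of the matching terms containing $d_j$. The same formula defines $W_j$.

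### 4.2 Finite-Sample FDR Control

Let $g\in\mathbb R^n$ be the vector of loss derivatives at the fitted values of (2). For the logistic loss these are the residuals, up to sign. Let $g^{(j)}$ be the same vector for the fit constrained to $w_{I_j}=0$. The constrained fits are never computed.

**Condition 1.** There is a function $g^*(x,y)\in[-1,1]$ with $\mathbb E[g^*(X,Y)\mid X]=0$ such that, writing $g_i^*=g^*(X_i,Y_i)$,
$$\mathbb P\Big(\|g-g^*\|_n\vee\max_{j\in\mathcal H_0}\|g^{(j)}-g^*\|_n\le\delta_Y\Big)\ge1-\kappa_n .$$

In logistic regression one can take $\delta_Y$ to bound the root mean squared error of the fitted probabilities. **Condition 1 always holds with $\delta_Y=1$ and $\kappa_n=0$**, by taking $g^*=0$.

The bias that the generator induces in pair $j$ is $M_j=\eta_j(A)\Phi_{I_j}(A)$. Let $\delta_*$ be the smallest number such that, for all vectors $z_j$,
$$\mathbb E\exp\Big\{\sum_{j\in\mathcal H_0}z_j^T(M_j-\mathbb EM_j)\Big\}\le\exp\Big\{\frac{\delta_*^2}2\sum_{j\in\mathcal H_0}\|z_j\|^2\Big\}.$$
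For an integer $m\ge1$, define
$$\rho_m=\delta_Y\min\Big\{\delta_X,\ \delta_*\sqrt{\frac1m+\frac{k+L}n}\Big\},\qquad v=\delta_X+\frac Ln .$$

**Theorem 2.** *Assume Condition 1, $v\le c\gamma$ and $\gamma\tau\ge C(\delta_X\delta_Y+\sqrt{L/n})$. Let $m\ge1$ be such that*
$$\epsilon:=\frac{C\sqrt L}{\gamma^{3/2}\nu}\Big(\rho_m+\sqrt{\frac{vL}n}\Big)\le1 .$$
*Then Algorithm 1, with any statistic of Section 4.1, satisfies*
$$\mathrm{FDR}\le qe^{\epsilon}+\frac{m-1}r+\kappa_n+\frac Cn .$$

The theorem assumes no sparsity, signal strength, eigenvalue condition or weak dependence among the statistics. Its proof rests on the following bound.

**Lemma 2.** *Under the assumptions of Theorem 2, with probability at least $1-\kappa_n-C/n$, all but at most $m-1$ null features satisfy*
$$\|W(D^j)-W(D)\|\le C\gamma^{-3/2}\big(\rho_m+\sqrt{vL/n}\big).$$

The sensitivity at a null $j$ is driven by the correlation of $M_j$ with the regression error. The Cauchy–Schwarz inequality bounds this correlation by about $\delta_X\delta_Y$. Moreover, the regression error is essentially the same vector for all $j$, and one vector cannot align with many nearly orthogonal biases. This gives the factor $m^{-1/2}$.

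**Corollary 1.** *Fix $\gamma$ and take $\nu=n^{-1/2}$. Assume Condition 1 with $\kappa_n\to0$, together with $L^3=o(n)$ and $\delta_XL^2\to0$. Then $\limsup\mathrm{FDR}\le q$ in each of the following cases:*

1. *$\gamma\tau\ge C\sqrt{L/n}$ and $\delta_X\delta_Y\sqrt{nL}\to0$, for any $r\ge1$;*
2. *$\tau=\infty$, $r(k+L)\le n$ and $\delta_*\delta_Y\sqrt{nL/r}\to0$.*

**Example 3 (Local errors).** Use the features of Example 1. Let the true law $P$ and the working law $Q$ be positive Markov random fields on a graph of degree less than $K$, and let the generator be exact for $Q$. Suppose that $f_j=\log(P_j/Q_j)$ satisfies $|f_j|\le\delta$. Then
$$\eta_j=\tanh\big[\{f_j(X_j\mid X_{-j})-f_j(\widehat X_j\mid X_{-j})\}/2\big].$$
So $\delta_X\le\delta$, $\|M_j\|\le\delta$, and $M_j$ depends on at most $K$ of the pairs $(X_l,\widehat X_l)$.

Suppose that these pairs obey a bounded-differences inequality
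$$\mathbb Ee^{F-\mathbb EF}\le\exp\Big\{C_2\sum_l\mathrm{osc}_l(F)^2\Big\},$$
where $\mathrm{osc}_l$ is the oscillation in pair $l$. This holds, for instance, under Dobrushin-type conditions (Külske, 2003). For $F=\sum_jz_j^TM_j$ we have $\sum_l\mathrm{osc}_l(F)^2\le4\delta^2K^2\sum_j\|z_j\|^2$, and hence $\delta_*\le\sqrt{8C_2}\,K\delta$.

If $K$ and $C_2$ are bounded and $N$ reference rows give $\delta\lesssim\sqrt{L/N}$, then case 2 applies to *every* response once $N\gg nL^2/r+L^5$. Up to logarithms, the required reference sample is divided by the number of discoveries.

**Remark 1.** The bound in Theorem 2 improves as $\nu$ grows. It therefore also covers the case where $\nu$ is raised to protect individual rows, as in Cai, Fan and Gao (2025).

## 5 High-dimensional Models, Power and Optimality

### 5.1 The Regression Error

We bound $\delta_Y$ in Example 1 with $\lambda=\lambda_0$, using standard Lasso arguments. Suppose that $g^*=\ell'\{Y,t^*(X)\}$ is conditionally centered. For the logistic loss, $t^*$ is the true log-odds. Assume
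$$\sup_x\Big|t^*(x)-\beta_0-\sum_j\beta_j^T\phi_j(x_j)\Big|\le\delta_0,\qquad \gamma\big(\tau\wedge\max_{j\ge1}\|\beta_j\|\big)\le C_1\lambda_0,\tag{3}$$
where $\beta_j=0$ for $j\in\mathcal H_0$. The choice $\tau=C_1\lambda_0/\gamma$ meets the second requirement for every $\beta$. For large $C_1$ it also meets the requirement on $\tau$ in case 1 of Corollary 1.

**Condition 2.** We have $k=1$ and $\delta_0=0$, and $S=\{j\ge1:\beta_j\ne0\}$ has size $s\ge1$ with $sL=o(n)$. Let $\mathbf A$ be the matrix with columns $1,\phi_j(X_j),\phi_j(\widehat X_j)$. With probability tending to one, for all $\|\Delta\|\le1$,
$$\langle\ell'(Y,t^*+\mathbf A\Delta)-g^*,\mathbf A\Delta\rangle\ge c_0\|\Delta\|^2-C_0\frac Ln\|\Delta\|_1^2 .$$

This is the usual restricted strong convexity condition. It holds for logistic regression with nondegenerate sub-Gaussian rows and a coefficient vector of bounded norm (Negahban et al., 2012; Loh and Wainwright, 2015). In Sections 5.1 and 5.2, constants may depend on $c_0,C_0,C_1$.

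**Proposition 1.** *Under (3), Condition 1 holds with $\kappa_n=C/n$ and*
$$\delta_Y=\delta_0+C\Big\{\lambda_0\Big(|\beta_0|+\sum_{j\ge1}\|\beta_j\|\Big)\Big\}^{1/2}.$$
*Under Condition 2 as well, it holds with $\kappa_n\to0$ and $\delta_Y=C\sqrt{sL/n}$.*

Thus $\delta_X=o(n^{-1/4}L^{-3/4})$ meets the product condition for additive responses of bounded total norm, whatever the design and the basis size $k$. Under Condition 2, $\delta_X\sqrt s\,L\to0$ meets it. If $\delta_X\lesssim\sqrt{L/N}$, it is then enough to train the generator on $N\gg sL^3+L^5$ held-out rows.

### 5.2 Power Analysis

Define $\mathrm{Power}=\mathbb E|\widehat S\cap S|/s$. The next result shows that the noise preserves the usual detection rate $\sqrt{L/n}$.

**Theorem 3.** *Assume (3), Condition 2, $s\to\infty$, $r\le s/2$ and $\nu\le n^{-1/2}$. If $\tau\wedge\min_{j\in S}|\beta_j|\ge K\lambda_0$ for a sufficiently large constant $K$, depending also on $q$, then*
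$$\liminf\mathrm{Power}\ge1-C/K^2 .$$

With $\gamma=C_1/K$, these assumptions allow $\tau=K\lambda_0$ for coefficients of any size above $K\lambda_0$. They also allow $\tau=\infty$ when the nonzero coefficients all have size $K\lambda_0$.

### 5.3 A Lower Bound

Let $Q$ make $X_1,\dots,X_{p-1}$ independent fair signs, with $X_p$ independent and uniform on $n^3$ points of $[-1,1]$. Let the generator draw $\widehat X\sim Q$ independently of $X$, and take $\phi_j(x)=x$.

Let $\mathcal C$ be the class of laws of $(X,Y)$, with $Y\in\{\pm1\}$, for which the generator errors are at most $\delta_X$ and $\delta_*$ and the log-odds are bounded by $\delta_Y$ in absolute value. By Proposition 1 with $\beta=0$, Condition 1 holds throughout $\mathcal C$ with this $\delta_Y$.

**Theorem 4.** *Let $1\le s<p$, $0<\delta_Y\le1$ and $\delta_*\le(4L)^{-1/2}$. Consider any selection procedure with $\mathrm{FDR}\le q$ throughout $\mathcal C$. Let $X\sim Q$, and let $Y$ follow the logistic model with $s$ coefficients equal to $a$, on $S=\{1,\dots,s\}$, and all others zero. If*
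$$0<a\le\frac{\delta_Y}3\min\Big\{\delta_X,\frac{\delta_*}{\sqrt s}\Big\},$$
*then the procedure has $\mathrm{Power}\le(1+1/s)(q+3/n)$.*

Write $\rho=\delta_Y\min(\delta_X,\delta_*/\sqrt s)$. If $\rho\ll(nL)^{-1/2}$, then under the side conditions of Corollary 1 and Theorem 3, Algorithm 1 with $\tau=\infty$ and $r=\lfloor s/2\rfloor$ is asymptotically valid on $\mathcal C$. It also has high power at $a=K\lambda_0$. If $\rho\gg(L/n)^{1/2}$, no procedure has both properties. The two boundaries differ by a factor $L$.

## 6 Discussions

With a small amount of noise, convex knockoff statistics remain exactly valid for a correct generator and become rate doubly robust for a learned one. When the generator's errors are local, the tolerable error also grows as the square root of the number of discoveries.

The results have limits. The generator must be trained on separate rows and be consistent in Hellinger distance. Gaussian knockoffs for discrete features, as in Fan et al. (2025), are therefore not covered. We do not know whether the noise is necessary, or whether the factor $L$ in Section 5.3 can be removed for this filter. Theorem 1 applies to nonconvex learners too, but they would need their own version of Lemma 2.

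# Supplement

## A Proof of Theorems and Propositions

### A.1 Proof of Theorem 1

For $w\in\mathbb R^p$ with nonzero entries, let $T(w)$ be the threshold of Algorithm 1 and put
$$F_j(w)=\frac{\mathbf 1\{w_j\ge T(w)\}}{1+\#\{l:w_l\le-T(w)\}} .$$
By the definition of $T$, we have $\mathbf 1\{j\in\widehat S\}/(1\vee|\widehat S|)\le qF_j(\widetilde W)$. The leave-one-out argument of Barber et al. (2020) gives
$$\sum_jF_j(\mathrm{flip}_jw)\le1.\tag{4}$$

We recall that argument. Let $T_j=T(\mathrm{flip}_jw)$ and $J=\{j:w_j\le-T_j\}$. Only indices in $J$ contribute to (4). If $j,l\in J$ and $T_j\le T_l$, then $\mathrm{flip}_jw$ and $\mathrm{flip}_lw$ have the same positive and negative counts at level $T_j$. Hence $T_l=T_j$. Each nonzero term in (4) therefore equals $1/\#\{l:w_l\le-T_j\}$, which is at most $1/|J|$.

Now condition on $D$ and all the $D^j$. Apply (1) when $j\notin\mathcal B$, and take expectations:
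$$\mathbb E[F_j(\widetilde W)\mathbf 1\{j\notin\mathcal B\}]\le e^{\mu x+\mu^2/2}\,\mathbb EF_j\{W(D^j)+\nu Z\}+e^{-x^2/2}.$$
The vector $W(D^j)+\nu Z$ is distributed as $\mathrm{flip}_j\widetilde W$. Summing over $j\in\mathcal H_0$ and using (4) completes the proof. ∎

### A.2 Proof of Theorem 2 and Corollary 1

Apply Theorem 1 with the couplings of Lemma 1, $\mu=\epsilon/(3\sqrt L)$ and $x=2\sqrt L$. Then $\mu x+\mu^2/2\le\epsilon$ and $pe^{-x^2/2}\le1/n$.

By Lemma 2, $|\mathcal B|\le m-1$ except with probability $\kappa_n+C/n$. A nonempty output has at least $r$ elements, so on this event $\mathcal B$ contributes at most $(m-1)/r$ to the false discovery proportion. This proves Theorem 2.

For case 1 of the corollary, take $m=1$. For case 2, take $m=\lceil\chi_nr\rceil$ with $\chi_n\to0$ sufficiently slowly. Then $(m-1)/r\le\chi_n$ and $\rho_m\le\delta_*\delta_Y\sqrt{2/(\chi_nr)}$. In both cases $\epsilon\lesssim\rho_m\sqrt{nL}+L\sqrt v\to0$. ∎

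### A.3 Proof of Proposition 1

By the Hilbert-space Hoeffding inequality (Pinelis, 1994), an average of $n$ independent centered vectors of norm at most one has norm above $x$ with probability at most $2e^{-nx^2/2}$. So, except with probability $C/n$, all of
$$\langle g^*,1\rangle,\qquad\langle g^*,\phi_j(X_j)\rangle,\qquad\langle g^*,\phi_j(\widehat X_j)\rangle$$
have norm at most $\lambda_0/2$. We work on this event.

Parametrize the fit by $\mathbf b=(w_0,b,\hat b)$, with fitted values $t(\mathbf b)$, and let $\boldsymbol\beta=(\beta_0,\beta,0)$. Then $|\langle g^*,t(\mathbf b)\rangle|\le\mathcal P(\mathbf b)$ for every $\mathbf b$.

Now let $\mathbf b$ be the full fit or the constrained fit for a null feature. Let $g$ be its vector of loss derivatives and $e=g-g^*$. Since $\boldsymbol\beta$ is feasible in each case, optimality gives
$$\langle g,t(\mathbf b)-t(\boldsymbol\beta)\rangle\le\mathcal P(\boldsymbol\beta)-\mathcal P(\mathbf b).\tag{5}$$
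Hence $\langle e,t(\mathbf b)-t(\boldsymbol\beta)\rangle\le2\mathcal P(\boldsymbol\beta)$.

Because $\ell'$ is nondecreasing and 1-Lipschitz, $\langle e,t(\mathbf b)-t^*\rangle\ge\|e\|_n^2$. Therefore
$$\|e\|_n^2-\delta_0\|e\|_n\le2\mathcal P(\boldsymbol\beta)\le2(1+2C_1)\lambda_0\Big(|\beta_0|+\sum_{j\ge1}\|\beta_j\|\Big),$$
which proves the first claim.

For the second claim, put $\Delta=\mathbf b-\boldsymbol\beta$ and $\bar S=S\cup\{0\}$. The gradient of the Huber penalty at $\boldsymbol\beta$ is supported on $S$, with entries at most $2C_1\lambda_0$ in absolute value. Convexity and (5) give
$$\langle e,\mathbf A\Delta\rangle+\frac{\lambda_0}2\|\Delta\|_1\le(2+2C_1)\lambda_0\|\Delta_{\bar S}\|_1\le C\lambda_0\sqrt s\,\|\Delta\|.\tag{6}$$
The first term is at least $\|e\|_n^2\ge0$, so $\|\Delta\|_1\le C\sqrt s\|\Delta\|$.

Condition 2 and monotonicity of the gradient along rays now show that, with probability tending to one,
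$$\langle e,\mathbf A\Delta\rangle\ge\frac{c_0}2\|\Delta\|(\|\Delta\|\wedge1).$$
Since $\lambda_0\sqrt s\to0$, combining this with (6) yields
$$\|\Delta\|\le C\lambda_0\sqrt s,\qquad\|e\|_n\le C\lambda_0\sqrt s.\tag{7}$$
∎

### A.4 Proof of Theorem 3

Put $a=K\lambda_0$. For every $j$,
$$\big|W_j-(|\beta_j|\wedge\tau)\big|\le|b_j-\beta_j|+|\hat b_j|.$$
By (7), the left side exceeds $a/4$ for at most $s_0=Cs/K^2$ indices, with probability tending to one. Also $\nu\max_j|Z_j|\le\lambda_0/4<a/4$ with probability tending to one.

On these events, at least $s-s_0$ members of $S$ have $\widetilde W_j>a/2$, and at most $s_0$ indices have $\widetilde W_j\le-a/2$. For large $K$ and $s$, we have $1+s_0\le q(s-s_0)$ and $s-s_0\ge r$. Thus $\widehat S$ contains every $j$ with $\widetilde W_j\ge a/2$. ∎

### A.5 Proof of Theorem 4

We hide a common cause in the fine structure of one covariate, in the spirit of Shah and Peters (2020). Related mixtures give product-rate lower bounds for scalar functionals (Balakrishnan, Kennedy and Wasserman, 2023).

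Put $\delta=\delta_Y/3$ and $\Sigma(x)=\sum_{j\le s}x_j$, and define
$$\psi(x)=\big[\delta^{-1}\tanh\{a\Sigma(x)/2\}\big]_{1/2}.$$
This function is odd, so it has mean zero under $Q$. For each sign-valued function $f$ on the support of $X_p$, let
$$P_f(x,y)=Q(x)\,\{1+f(x_p)\psi(x)\}\,\frac{1+y\delta f(x_p)}2 .$$

*Each $P_f$ belongs to $\mathcal C$.* Under $P_f$, every feature $j<p$ is null, and the log-odds have magnitude $2\,\mathrm{artanh}\,\delta\le\delta_Y$. Changing one of $x_1,\dots,x_s$ changes $\psi$ by at most $a/\delta$, and $1+f\psi\ge1/2$. Hence $|\eta_j|\le a/\delta\le\delta_X$ for $j\le s$, while $\eta_j=0$ for all other nulls. The vector $(M_j)_{j\in\mathcal H_0}$ thus has norm at most $a\sqrt s/\delta\le\delta_*$. By Hoeffding's lemma, its sub-Gaussian parameter is at most $\delta_*$.

*The mixture is close to the logistic model.* Draw $f$ uniformly at random. The $n$ values of $X_p$ are distinct except with probability $1/(2n)$. When they are distinct, the signs $f(X_{ip})$ are independent and fair. Averaging over them gives rows with law
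$$Q(x)\,\frac{1+y\delta\psi(x)}2 .$$
This agrees with the logistic model unless $|a\Sigma(x)|>\delta$. By Hoeffding's inequality, that event has probability at most $2\exp\{-\delta^2/(2a^2s)\}\le2e^{-2L}$. The mixture of the $P_f^n$ is therefore within total variation $3/n$ of the logistic sample.

*Conclusion.* Let $V=|\widehat S\cap S|$. Under $P_f$ at most one feature is non-null, so the false discovery proportion is at least $V/(V+1)\ge V/(s+1)$. Thus $\mathbb EV/(s+1)$ is at most $q$ under the mixture, and at most $q+3/n$ under the logistic model. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

Let $\mathcal F_j$ be generated by the responses and the unordered pairs $\{A_i,\mathrm{swap}_jA_i\}$. Since $j$ is null, the law of $Y_i$ given $A_i$ is the same at both members of a pair. Given $\mathcal F_j$, the rows are therefore independent, and $A_i$ equals a member $a$ of its pair with probability $\{1+\eta_j(a)\}/2$. Rows fixed by the swap have $\eta_j=0$ and are unchanged.

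Label the pair so that $\eta_j(a)\ge0$. The coupling moves mass
$$\frac{1+\eta_j(a)}2\cdot\frac{2\eta_j(a)}{1+\eta_j(a)}=\eta_j(a)$$
from $a$ to $\mathrm{swap}_ja$, and none in the other direction. This exchanges the two conditional probabilities, so $D^j$ is distributed as $\mathrm{swap}_jD$. Moreover,
$$\mathbb P(\xi_i=1\mid\mathcal F_j)=|\eta_j(A_i)|,\tag{8}$$
whose expectation is at most $\delta_X$. ∎

### B.2 A Perturbation Inequality

The next lemma is a column version of the sensitivity bound for regularized risk minimization (Chaudhuri, Monteleoni and Sarwate, 2011). A related bound for deleting a null feature under a ridge penalty appears in Reyero-Lobo et al. (2026).

**Lemma 3.** *Consider (2) for two designs that differ only in block $I_j$, where their rows are $d_i$ and $d_i+h_i$. Let $w,w'$ be minimizers with loss derivatives $g,g'$, and put $\theta=w_{I_j}$ and $\theta'=w'_{I_j}$. Then*
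$$\gamma\sum_{G}([w'_G]_\tau-[w_G]_\tau)^T(w'_G-w_G)+\|g'-g\|_n^2\le\theta^T\langle g'-g,h\rangle-(\theta'-\theta)^T\langle g,h\rangle.\tag{9}$$
*Each term of the sum is at least $\|[w'_G]_\tau-[w_G]_\tau\|^2$.*

*Proof.* Minimizers exist because $\mathcal P$ is coercive. Let $t,t'$ be the fitted values. The first minimizer, evaluated on the second design, has fitted values $t_i+h_i^T\theta$. The second, evaluated on the first design, has fitted values $t_i'-h_i^T\theta'$.

Subtract the two first-order conditions and multiply by the difference of the minimizers. By monotonicity of the subdifferential of $\lambda_0|w_0|+\Psi$, the first term of (9) is at most
$$-\langle g'-g,t'-t\rangle+\theta^T\langle g',h\rangle-\theta'^T\langle g,h\rangle .$$
Since $\langle g'-g,t'-t\rangle\ge\|g'-g\|_n^2$, this gives (9). The last claim is firm nonexpansiveness of a projection. ∎

Taking $h=0$ shows that $g$ and the vectors $[w_G]_\tau$ do not depend on the choice of minimizer.

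### B.3 Proof of Lemma 2

We use two standard inequalities, for $x\ge1$.

- **Chernoff.** For independent $V_i\in[0,b]$, we have $\sum V_i\le2\sum\mathbb EV_i+bx$ except with probability $e^{-x}$.
- **Bernstein in Hilbert space** (Pinelis, 1994). For independent centered vectors with $\|V_i\|\le4$, we have $\|\sum V_i\|\le C\{(x\sum\mathbb E\|V_i\|^2)^{1/2}+x\}$ except with probability $2e^{-x}$.

We apply both with $x=2L$, so a union bound over the nulls costs $C/n$. We also work on the event of Condition 1. If $\delta_X=0$ then $D^j=D$, so assume $\delta_X>0$. Put $\zeta=\sqrt{vL/n}$, and note that $L/n\le\zeta\le\sqrt{L/n}$.

**Step 1: concentration.** Fix a null $j$ and abbreviate
$$d_i=\Phi_{I_j}(A_i),\quad\eta_i=\eta_j(A_i),\quad M_i=\eta_id_i,\quad h_i=-2\xi_id_i,\quad g^0=g^{(j)}.$$
The design of $D^j$ has rows $d_i+h_i$ in block $I_j$ and agrees with that of $D$ elsewhere.

Consider also the design with block $I_j$ set to zero. Its objective is convex and invariant under $U_j$, so the fit constrained to $w_{I_j}=0$ minimizes it. In particular, $g^0$ is $\mathcal F_j$-measurable.

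By the proof of Lemma 1, the pairs $(d_i,h_i)$ are independent given $\mathcal F_j$, with
$$\mathbb E[d_i\mid\mathcal F_j]=M_i,\qquad\mathbb E[h_i\mid\mathcal F_j]=-2M_i,\qquad\mathbb E[\|h_i\|^2\mid\mathcal F_j]\le4|\eta_i| .$$
Chernoff's inequality and (8) bound the averages of $|\eta_i|$ and $\xi_i$ by $Cv$. Hence
$$\|M\|_n+\|h\|_n\le C\sqrt v.\tag{10}$$

Apply Bernstein's inequality conditionally on $\mathcal F_j$ for the first two bounds below. For the third, apply it unconditionally, using $\mathbb E[g_i^*\mid A_i]=0$ and $\mathbb E\|M_i\|^2\le v$. We obtain
$$\|\langle g^0,d-M\rangle\|\le C\sqrt{L/n},\qquad\|\langle g^0,h+2M\rangle\|\le C\zeta,\qquad\|\langle g^*,M\rangle\|\le C\zeta.\tag{11}$$

**Step 2: the product bound.** Let $B_j=\|\langle g^0,M\rangle\|$ and $u^2=n\delta_X^2/L$. Markov's inequality gives $n\,\mathbb P(|\eta_i|>u)\le L$. By Chernoff's inequality, at most $CL$ rows have $|\eta_i|>u$, and
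$$\sum_i\eta_i^2\mathbf 1\{|\eta_i|\le u\}\le Cn\delta_X^2 .$$
Use $|g_i^0-g_i^*|\le2$ on the rows with $|\eta_i|>u$, and Cauchy–Schwarz on the others. This gives $\|\langle g^0-g^*,M\rangle\|\le C(\delta_X\delta_Y+L/n)$. Together with (11),
$$B_j\le C(\delta_X\delta_Y+\zeta).\tag{12}$$

**Step 3: the null block is small.** Let $w,w'$ be the fits on $D$ and $D^j$, with blocks $\theta,\theta'$. Put $\sigma=\|\langle g^0,d\rangle\|$ and $\sigma'=\|\langle g^0,d+h\rangle\|$. By (11), (12) and the assumption on $\tau$,
$$\sigma\vee\sigma'\le C(B_j+\sqrt{L/n})<\gamma\tau.\tag{13}$$

Apply Lemma 3 from the zero-block design to the design of $D$:
$$\gamma\|\theta\|(\|\theta\|\wedge\tau)+\|g-g^0\|_n^2\le\sigma\|\theta\| .$$
By (13), this forces $\|\theta\|<\tau$. It follows that
$$\|\theta\|\le\sigma/\gamma,\qquad\|g-g^0\|_n\le\sigma/(2\sqrt\gamma).\tag{14}$$
The same argument for $D^j$ gives $\|\theta'\|<\tau$.

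**Step 4: sensitivity.** Let $y^2=\sum_G\|[w'_G]_\tau-[w_G]_\tau\|^2$, so that $\|W(D^j)-W(D)\|\le y$. Neither $\theta$ nor $\theta'$ is clipped, so $\|\theta'-\theta\|\le y$.

Apply Lemma 3 from $D$ to $D^j$, and use
$$\theta^T\langle g'-g,h\rangle\le\|g'-g\|_n^2+\tfrac14\|\theta\|^2\|h\|_n^2 .$$
This yields $\gamma y^2\le y\|\langle g,h\rangle\|+\|\theta\|^2\|h\|_n^2/4$, and hence
$$y\le\frac{\|\langle g,h\rangle\|}\gamma+\frac{\|\theta\|\,\|h\|_n}{2\sqrt\gamma}.$$

By (10), (11) and (14),
$$\|\langle g,h\rangle\|\le2B_j+C\zeta+C\sigma\sqrt{v/\gamma}.$$
Using (10), (13), (14) and $v\le c\gamma$, we conclude that
$$\|W(D^j)-W(D)\|\le C\big(B_j/\gamma+\gamma^{-3/2}\zeta\big).\tag{15}$$
With (12), this proves the lemma when the minimum in $\rho_m$ is attained by $\delta_X$.

**Step 5: few nulls have large bias.** Write $M^{(j)}$ for the array $M$ belonging to null $j$. By (10), (13) and (14),
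$$B_j\le\|\langle g,M^{(j)}\rangle\|+C\sqrt{v/\gamma}\,\big(B_j+\sqrt{L/n}\big).$$
For small $c$, the term in $B_j$ on the right can be absorbed, giving
$$B_j\le2\|\langle g,M^{(j)}\rangle\|+C\zeta/\sqrt\gamma .$$
The vector $g$ is now the same for all nulls.

Put $e=g-g^*$ and $\bar M^{(j)}_i=M^{(j)}_i-\mathbb EM_j$. Optimality of the intercept gives $|\langle g,1\rangle|\le\lambda_0$. Bernstein's inequality gives $|\langle g^*,1\rangle|\le C\sqrt{L/n}$. Since $\|\mathbb EM_j\|\le\delta_X\le\sqrt v$, the last bound in (11) yields
$$B_j\le2\|\langle e,\bar M^{(j)}\rangle\|+C\zeta/\sqrt\gamma.\tag{16}$$

If there are fewer than $m$ nulls, nothing remains to be proved. Otherwise, for a set $J$ of $m$ nulls, concatenate the arrays $\bar M^{(j)}$, $j\in J$, into a matrix $\bar M_J$ with $n$ independent rows and at most $mk$ columns.

For fixed unit vectors $a$ and $z$, the variable $a^T\bar M_Jz$ is sub-Gaussian with parameter $\delta_*$. Take $1/4$-nets of the two spheres, of sizes at most $9^n$ and $9^{mk}$, and a union bound over at most $p^m$ sets $J$. Except with probability $C/n$,
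$$\max_J\|\bar M_J\|_{\rm op}^2\le C\delta_*^2\{n+m(k+L)\}.$$
Consequently, for every such $J$,
$$\frac1m\sum_{j\in J}\|\langle e,\bar M^{(j)}\rangle\|^2\le\frac{\|\bar M_J\|_{\rm op}^2\,\|e\|_n^2}{mn}\le C\delta_*^2\delta_Y^2\Big(\frac1m+\frac{k+L}n\Big).$$
Thus at most $m-1$ nulls have $\|\langle e,\bar M^{(j)}\rangle\|^2$ above the right-hand side. For all other nulls, (15) and (16) give the claimed bound. ∎
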